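# Singularity and Equivalence Theorems for Response Sequences of the Beta Learning Model

Claude

*Autonomous unpublished manuscript*

In the beta model each outcome translates a response strength, so the initial strength is a summand of all later ones. We ask whether it can be inferred from the responses when the outcomes are not observed. Two regimes are found for recurrent models with learning rate $\theta\le1$ and finitely many outcomes, under Diophantine conditions that hold for almost all outcome effects when there are at least four outcomes. If each response has a usual outcome that works against it, and its other outcomes have total probability at most $c_*\theta^2$, the responses determine the initial strength exactly, modulo a countable group. If every outcome has probability at least $C_*\theta^2$, the response distributions for all initial strengths are mutually absolutely continuous. The constants $c_*$ and $C_*$ depend only on the outcome effects.

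## 1. INTRODUCTION

Suppose that a subject chooses repeatedly between responses $A_0$ and $A_1$, and that $A_i$ is followed with probability $\pi_{ij}$ by the outcome $O_{ij}$, $j=1,\dots,j_i$. In the beta model (Luce, 1959) the probability of $A_1$ on trial $n$ is $p(L_n)$, where $p(L)=e^L/(1+e^L)$, and $O_{ij}$ adds $\theta b_{ij}$ to the response strength $L_n$. Put $m_i=\sum_j\pi_{ij}b_{ij}$. The model is recurrent when $m_0>0>m_1$ (Lamperti and Suppes, 1960).

The limits that Norman (1970, Theorems 3 and 4) gives in this case, for the response frequency and for averaged moments of $e^{L_n}$, do not involve $L_1$. But translations do not contract, and $L_1$ is present, undiminished, in every $L_n$. Does it remain visible in the subject's behavior? More precisely, can an observer who knows the parameters, and who sees all the responses but none of the outcomes, determine $L_1$?

Let $\mathcal P_L$ be the distribution of the infinite response sequence when $L_1=L$, and let $\Gamma$ be the additive group generated by the differences $b_{ij}-b_{i1}$. The unseen outcomes perturb $L_n$ by elements of $\theta\Gamma$, and it is shown in Sec. 2 that $\mathcal P_L$ and $\mathcal P_{L'}$ are equivalent (have the same null sets) when $L'-L\in\theta\Gamma$. Since $\Gamma$ is typically dense, one might expect equivalence for all $L$ and $L'$.

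Sections 3 and 4 show that this can fail completely. Suppose that $b_{01}>0>b_{11}$, that $1-\pi_{i1}\le c_*\theta^2$ for both $i$, and that condition D below holds. Then $\mathcal P_L$ and $\mathcal P_{L'}$ are singular *whenever* $L'-L\notin\theta\Gamma$. Sections 5 and 6 treat the opposite regime. If the model is recurrent, all $\pi_{ij}\ge C_*\theta^2$, and condition R holds, then all the $\mathcal P_L$ are equivalent. The order $\theta^2$ has a simple meaning: it takes about $\theta^{-2}$ responses to detect the effect of one unusual outcome, and what matters is whether another is likely to occur in the meantime.

As an example, take
$$b_{01}=1,\quad b_{11}=-\sqrt2,\quad b_{02}=b_{12}=0,\quad \pi_{02}=\pi_{12}=\delta\le 1/2. \tag{1}$$
Here $\delta$ is the probability that a trial has no effect, so the stationary distributions of $\{L_n\}$ do not depend on it. Nevertheless, for any fixed small $\theta$, the model passes from the first regime to the second as $\delta$ increases.

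The question does not seem to have been considered for additive learning models. The closest work is in nonlinear filtering. Van Handel (2009) proved that initial conditions are forgotten when the observations are nondegenerate and the hidden process is ergodic in total variation, and Tong and van Handel (2014) extended this theory to processes with suitable asymptotic couplings. In our model the distributions of $L_n$ from two typical initial states are singular for every $n$. Transitions governed by the strength of a signal have been found for coin tossing along a hidden renewal sequence (Levin, Pemantle, and Peres, 2001) and for infinite-dimensional hidden processes (van Handel, 2012; Rebeschini and van Handel, 2015). Here the hidden state is a single real number with a restoring drift, and the mechanism is arithmetic. It resembles the localization transition for quasiperiodic operators (Aubry and André, 1980).

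Several devices are borrowed. The use of two samples from a posterior distribution is standard (Nishimori, 2001), and the passage to their sum and difference recalls Ginibre (1970). The induction in Sec. 4 follows the pattern of multiscale analysis (Fröhlich and Spencer, 1983; von Dreifus and Klein, 1989). Lemma 7 adapts the splitting of Mineka (1973), and Lemma 8 is an approximate conjugation in the spirit of Dinaburg and Sinai (1975).

## 2. ASSUMPTIONS

Let $r_1=p$ and $r_0=q=1-p$. Let $X_n$ and $J_n$ be the indices of the response and outcome on trial $n$, and let $X=(X_1,X_2,\dots)$. Two assumptions are always in force.

A. $0<\theta\le1$ and all $\pi_{ij}>0$. Given $L_1$ and the preceding trials, $(X_n,J_n)=(i,j)$ with probability $r_i(L_n)\pi_{ij}$, in which case $L_{n+1}=L_n+\theta b_{ij}$.

B. $m_0>0>m_1$.

Under B the proportion of $A_1$ responses converges almost surely (a.s.) to $m_0/(m_0-m_1)$ (Holman, 1969; Norman, 1970, Theorem 3). Thus both responses, and hence all outcomes, occur infinitely often.

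Put $d_{ij}=b_{ij}-b_{i1}$ for $j\ge2$. For $\gamma\in\Gamma$, let $\ell(\gamma)$ be the least number of terms $\pm d_{ij}$ whose sum is $\gamma$. The following conditions are assumed only where indicated.

D. There are $c_0>0$ and an integer $\nu\ge1$ such that $|\gamma|\ge c_0\ell(\gamma)^{-\nu}$ for all nonzero $\gamma\in\Gamma$.

R. Two of the $d_{ij}$, say $d$ and $d'$, have the property that for each $\epsilon>0$ there is $c_\epsilon>0$ with $|kd+k'd'|\ge c_\epsilon(|k|+|k'|)^{-1-\epsilon}$ for all integers $k,k'$ not both $0$.

By the Borel–Cantelli lemma, D holds for almost all $(b_{ij})$, and so does R if $j_0+j_1\ge4$. Both hold in example (1), since $|k^2-2k'^2|\ge1$.

The letter $C$ denotes constants that depend only on the $b_{ij}$, never on $\theta$ or the $\pi_{ij}$, and the same applies to $O(\cdot)$ and $o(\cdot)$. Total variation is normalized so that singular probability distributions are at distance 2. Let
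$$\Omega(h)=\sup_L\|\mathcal P_{L+\theta h}-\mathcal P_L\|.$$
This function is even and subadditive. It is lower semicontinuous, since the probability of any finite response string is continuous in $L$.

LEMMA 1. *If $\Omega(h)<2$ for some $h\in(L'-L)/\theta+\Gamma$, then $\mathcal P_L$ and $\mathcal P_{L'}$ are equivalent. In particular, they are equivalent if $L'-L\in\theta\Gamma$.*

*Proof.* Write $h=(L'-L)/\theta+\gamma$, and suppose that $\mathcal P_{L'}(E)=0$. Start the process at $L$. Let $w=(X_1,\dots,X_n)$, and let $E_w$ be the set of continuations of $w$ that lead to a sequence in $E$.

Almost surely, for large $n$, we can change the total effect of the first $n$ outcomes by $\theta\gamma$ by altering $\ell(\gamma)$ of them. The altered history, with the same responses, has positive probability from $L'$ and leads to the state $L_{n+1}+\theta h$. Hence $\mathcal P_{L_{n+1}+\theta h}(E_w)=0$, and so
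$$\mathcal P_{L_{n+1}}(E_w)\le\Omega(h)/2<1.$$
The left side is the conditional probability of $X\in E$ given the first $n$ trials, and converges a.s. to the indicator of this event. Thus $\mathcal P_L(E)=0$. The roles of $L$ and $L'$ can be interchanged. Q.E.D.

## 3. TWO HISTORIES WITH THE SAME RESPONSES

In this section and the next we suppose that
$$b_{01}>0>b_{11},\qquad \delta=\max_i(1-\pi_{i1})\le c_*\theta^2,$$
and we call $O_{ij}$ *rare* if $j\ge2$. Take $c_*\le1/8$ small enough that $m_0\ge b_{01}/2$ and $m_1\le b_{11}/2$. It will be decreased once more in Lemma 5, and no other constant depends on it.

Let $V(L)=\cosh\lambda L$, where $0<\lambda\le1$. By Taylor's theorem,
$$E[V(L_{n+1})\mid L_n=L]\le V(L)\,[1+\lambda\theta(m_1p+m_0q)\tanh\lambda L+C\lambda^2\theta^2].$$
Fixing a small $\lambda$, we obtain constants $0<a<1<a'$ and $\Lambda>0$ such that
$$E[V(L_{n+1})\mid L_n=L]\le V(L)\,[1-a\theta+a'\theta I_{|L|\le\Lambda}]. \tag{2}$$
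Put $f=a/(2a')$, $g=p'(\Lambda+1)/2$, and $\kappa=gf/4<1/2$.

Let $L_1$ have any distribution. Let $(\tilde L_1,\{\tilde J_n\})$ be a conditionally independent copy of the history $(L_1,\{J_n\})$ given $X$, with states $\tilde L_n$. Each history, taken with $X$, obeys A. Put
$$D_n=(\tilde L_n-L_n)/\theta,\qquad M_n=(\tilde L_n+L_n)/2.$$
Our aim is to show that $D_1\in\Gamma$ a.s. Note that $D_{n+1}-D_n\in\Gamma$, and that $\ell(D_{n+1}-D_n)$ is at most the number of rare outcomes on trial $n$ in the two histories together.

If $U_n(x)=\ln[\cosh M_n+\cosh(\theta x/2)]$, direct calculation gives
$$r_{X_n}(L_n)\,r_{X_n}(\tilde L_n)=\tfrac12\exp[(2X_n-1)M_n-U_n(D_n)]. \tag{3}$$
The function $U_n$ is even, and
$$U_n'(x)=\tfrac\theta2\,[p(M_n+\theta x/2)-p(M_n-\theta x/2)],\qquad 0\le U_n''\le\theta^2/8. \tag{4}$$

Divide the trials into blocks of $u=\lceil\theta^{-2}\rceil$ trials, so that $1\le\theta^2u\le2$. A *period* $W$ of *length* $T$ is a union of $T$ consecutive blocks. An *excursion from* $\eta$ in $W$ is a maximal string $e$ of consecutive trials of $W$ on which $D_n\ne\eta$. Its *size* is
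$$s_e=u^{-1}\sum_{n\in e}(1+|D_n-\eta|).$$
We say that $W$ is *flat at level* $\eta$ if
$$\sum_e(s_e+s_e^2)\le\kappa T.$$
In that case $D_n=\eta$ on at least a fraction $1-\kappa$ of the trials of $W$, so the level is unique.

Suppose that $W$ is flat at level $\eta$, and put $x_n=D_n-\eta$. An excursion $e=\{s+1,\dots,t-1\}$ is *inner* if $s,t\in W$. To *reflect* it is to interchange $J_n$ and $\tilde J_n$ for $s\le n<t$. This replaces $x_n$ by $-x_n$ on $e$. It preserves all $M_n$, all states outside $e$, and all excursion sizes.

Given $X$, the states on the first and last trials of $W$, and the outcomes not between these states, the two histories inside $W$ are independent. By the Markov property, each has probability proportional to $\prod\pi_{X_nJ_n}r_{X_n}(L_n)$. Reflection preserves the joint product of the $\pi$'s. Now condition on $X$ and on both histories up to reflections in $W$. By (3), the inner excursions are then oriented independently, with probabilities proportional to $e^{-\Phi_e(\eta)}$ and $e^{-\Phi_e(-\eta)}$, where
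$$\Phi_e(y)=\sum_{n\in e}U_n(y+x_n).$$

Consider the sum
$$Z=\sum_{n\in W}U_n'(D_n)=\frac\theta2\sum_{n\in W}[p(\tilde L_n)-p(L_n)], \tag{5}$$
and let $\bar Z$ be its mean under this conditioning. Both are functions of the states in $W$. The two possible contributions of an inner excursion to $Z$ are $z_\pm=\sum_{n\in e}U_n'(\eta\pm x_n)$, and (4) gives
$$|z_+-z_-|\le s_e/2. \tag{6}$$

We distinguish six kinds of *fault* in a period $W$ of length $T$:

1. $\theta\,|\sum_{n\in W}(X_n-p(L_n))|>T^{2/3}$.
2. The same inequality holds for $\tilde L_n$.
3. The first history has more than $T$ rare outcomes in $W$.
4. The second history has more than $T$ rare outcomes in $W$.
5. $|L_n|\le\Lambda$ on less than a fraction $f$ of the trials of $W$.
6. $W$ is flat and $|Z-\bar Z|>T^{2/3}$.

LEMMA 2. *Let $\beta(T)=C\exp(-T^{1/3})$, with $C$ sufficiently large. Fix one kind of fault and disjoint periods of lengths $t_1,\dots,t_r$. The probability that $|L_1|\le x$ and that each period has a fault of this kind is at most $V(x)\prod_i\beta(t_i)$.*

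LEMMA 3. *If $T$ exceeds a constant, a period of length $T$ that is flat at level $\eta$ and has no fault satisfies $|\eta|\le T^{-1/4}$.*

*Proof of Lemma 2.* For the first four kinds, condition on the past of the history concerned. Hoeffding's inequality for martingales bounds the probability of a fault of kind 1 or 2 by $2\exp(-T^{1/3})$. Since $\delta u\le1/4$, the exponential of the number of rare outcomes has conditional mean at most $e^{T/2}$. This gives the bound $e^{-T/2}$ for kinds 3 and 4. Successive conditioning gives the product.

For kind 5, iteration of (2) gives $E_L[V(L_n)]\le CV(L)$. Moreover,
$$V(L_{n+1})\exp\sum_{k\le n}\big(a\theta-a'\theta I_{|L_k|\le\Lambda}\big)$$
is a supermartingale. Thus, if $F$ is the event of this fault in the first $T$ blocks,
$$E_L[V(L_{uT+1})I_F]\le V(L)e^{-a\theta uT/2}\le V(L)e^{-aT/2}.$$
Apply these two estimates alternately, across the gaps and across the periods, and use $V\ge1$.

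For kind 6, condition on everything except the orientations in one period. This determines $L_1$ and the faults of kind 6 in the other periods. Since $\sum s_e^2\le T$ in a flat period, (6) and Hoeffding's inequality bound the conditional probability by $2\exp(-T^{1/3})$. Q.E.D.

*Proof of Lemma 3.* We treat $\eta\ge0$; the other case is obtained by reversing signs. Let $\eta_1=\min(\eta,1)$. The contribution of an inner excursion to $\bar Z$ is
$$\frac{z_++z_-}2-\frac{z_+-z_-}2\tanh\frac{\Phi_e(\eta)-\Phi_e(-\eta)}2 .$$
The first term is nonnegative because $U_n'$ is odd and increasing. With the $x_n$ held fixed, the derivative of $\Phi_e(\eta)-\Phi_e(-\eta)$ with respect to $\eta$ is $z_+-z_-$, so (6) gives $|\Phi_e(\eta)-\Phi_e(-\eta)|\le\eta s_e/2$. The contribution is therefore at least
$$-(s_e/4)\min(1,\eta s_e/4)\ge-(s_e+s_e^2)\,\eta_1 .$$
At most two excursions are not inner. Each contributes at least $\sum_{n\in e}U_n'(x_n)\ge-s_e/4\ge-T^{1/2}/4$.

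A trial with $D_n=\eta$ contributes $(\theta/2)[p(L_n+\theta\eta)-p(L_n)]\ge0$. This is at least $g\theta^2\eta_1$ if also $|L_n|\le\Lambda$, and there are at least $(f-\kappa)uT$ such trials. Hence
$$\bar Z\ge[g(f-\kappa)-\kappa]\,T\eta_1-T^{1/2}\ge2\kappa T\eta_1-T^{1/2}.$$
On the other hand, (5) and the absence of faults 1, 2, and 6 give $\bar Z\le2T^{2/3}$. Thus $\eta_1\le3T^{-1/3}/(2\kappa)$, which is less than $T^{-1/4}$ for large $T$. Q.E.D.

## 4. NEARLY DETERMINISTIC REINFORCEMENT

We now assume D. By Lemma 3, long flat periods have levels near 0. By D, two different levels near 0 can be joined only by many rare outcomes. Together these facts carry flatness from each time scale to the next.

Put $G=8\nu$, $H=G(G+2)$, and $T_{k+1}=T_k^H$. The integer $T_0$ is a large constant. In particular, $\kappa_k=\sum_{i<k}4T_i^{-3/4}$ is to be at most $\kappa$ for all $k$. Partition the trials into consecutive periods of length $T_k$, called *$k$-windows*.

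A 0-window is *good* if it has no fault and neither history has a rare outcome in it. A $(k+1)$-window is *good* if it contains at most $2H$ bad $k$-windows, and no period of length at least $T_k$ within it has a fault.

LEMMA 4. *If $T_0$ is large enough, every good $k$-window $W$ is flat at a level $\eta$ such that*

(i) $D_n-\eta\in\Gamma$ *and* $\ell(D_n-\eta)\le T_k^{1/G}$ *for all* $n\in W$;

(ii) *every excursion has size at most* $T_k^{1/G}$;

(iii) $\sum_e(s_e+s_e^2)\le\kappa_kT_k$.

LEMMA 5. *If $T_0$ is large enough and then $c_*$ is small enough, $P(|L_1|\le x,\ W\text{ is bad})\le V(x)T_k^{-2H}$ for every $k$-window $W$.*

*Proof of Lemma 4.* On a good 0-window $D_n$ is constant. Assume the assertion for $k$, write $T=T_k$, and let $W$ be a good $(k+1)$-window.

The levels of two adjacent good $k$-windows differ by some $\gamma\in\Gamma$. By (i), $\ell(\gamma)\le4T^{1/G}$, and by Lemma 3, $|\gamma|\le2T^{-1/4}$. If $\gamma\neq0$, D would give $|\gamma|\ge c_04^{-\nu}T^{-1/8}$. Hence $\gamma=0$.

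The bad $k$-windows thus divide the rest of $W$ into at most $2H+1$ *runs* of good windows, each with a single level. An excursion in a run meets at most two windows. Joining two excursions increases $\sum s_e^2$ by at most $2T^{2/G}\le2T^{1/4}$. So a run of length $T'$ satisfies
$$\sum_e(s_e+s_e^2)\le(\kappa_k+2T^{-3/4})\,T'. \tag{7}$$
It is therefore flat, and by Lemma 3 its level has absolute value at most $T'^{-1/4}$.

No $k$-window in $W$ has a fault, so each contains at most $2T$ rare outcomes. Use this bound on the bad windows and (i) on the runs. For all $n,n'\in W$ we get
$$\ell(D_n-D_{n'})\le4HT+(2H+1)(2T^{1/G}+2)\le5HT. \tag{8}$$
Call a run *long* if its length is at least $T^G$. There is a long run, since the bad windows and short runs have total length at most $(4H+1)T^G<T^H$. The levels of long runs have absolute value at most $T^{-2\nu}$. By (8) and D they all have the same value $\eta$. Since $5HT\le T^{G+2}=T_{k+1}^{1/G}$, (8) proves (i).

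An excursion from $\eta$ that lies in a long run has size at most $2T^{1/G}$ and is counted in (7). All other excursions lie in the union of the bad windows, the short runs, and the end windows of the long runs. This union has length $O(T^G)$, and $|D_n-\eta|=O(T)$ by (8). Their total size is therefore $O(T^{G+1})$, which is at most $T^{G+2}$. This proves (ii). They add at most $2T^{2G+4}\le2T^{-3/4}T_{k+1}$ to the sum in (iii), which completes the induction. Q.E.D.

*Proof of Lemma 5.* By an *incident* we mean a fault in a period, or a rare outcome of one of the two histories in a 0-window. There are eight kinds. Choose $c_*$ so that $2c_*T_0\le\beta(T_0)$. Since $\delta uT_0\le2c_*T_0$, the bound of Lemma 2 then holds for the two new kinds as well.

Given a family of incidents in disjoint periods of lengths $t_i$, apply this bound to each kind separately and take the geometric mean. The probability that all of them occur and that $|L_1|\le x$ is at most $V(x)\prod_i\beta(t_i)^{1/8}$. Call this product the *weight* of the family.

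By the recursive definition, a $k$-window can be bad only if one of a list of such families, lying inside it, occurs. The total weight $w_k$ of the list satisfies
$$w_0\le8\beta(T_0)^{1/8},\qquad w_{k+1}\le6T_{k+1}^2\,\beta(T_k)^{1/8}+(T_{k+1}w_k)^{2H+1}.$$
If $w_k\le T_k^{-2H}=T_{k+1}^{-2}$, the last term is at most $T_{k+1}^{-2H-1}$. Since $\beta$ decreases faster than any power, $w_k\le T_k^{-2H}$ follows by induction when $T_0$ is large. Q.E.D.

We can now describe exactly which initial states the responses distinguish with certainty.

THEOREM 1. *Suppose that $b_{01}>0>b_{11}$ and that D holds. There is $c_*>0$, depending only on the $b_{ij}$, such that the following statements hold whenever $0<\theta\le1$ and $\max_i(1-\pi_{i1})\le c_*\theta^2$.*

a. *$\mathcal P_L$ and $\mathcal P_{L'}$ are equivalent if $L'-L\in\theta\Gamma$, and singular otherwise.*

b. *For any distribution of $L_1$, its conditional distribution given $X$ is a.s. concentrated on the countable set $L_1+\theta\Gamma$.*

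*Proof.* Let $W_k$ be the first $k$-window. By Lemma 5, the probability that $|L_1|\le x$ and that some $k$-window in $W_{k+1}$ is bad is at most $V(x)T_k^{-H}$. This is summable for every $x$. Hence a.s., for all large $k$, every $k$-window in $W_{k+1}$ is good.

For such $k$, $W_{k+1}$ is a single run and has the same level as $W_k$. These levels tend to 0 by Lemma 3, so they are eventually equal to 0. By (i) of Lemma 4, $D_1\in\Gamma$ a.s. Since $\tilde L_1$ is a conditionally independent copy of $L_1$ given $X$, this proves b.

Now let $L_1$ be equally likely to be $L$ or $L'$, where $L'-L\notin\theta\Gamma$. By b, $L_1$ is a.s. a function of $X$, so $\mathcal P_L$ and $\mathcal P_{L'}$ are singular. The rest of a is Lemma 1. Q.E.D.

## 5. CONCEALED DISPLACEMENTS

We return to A and B alone, and study how well a small displacement of $L_n$ can be concealed by the unseen outcomes. The auxiliary notation of Secs. 3 and 4 is no longer in use.

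Divide the trials into *rounds*, each ending as soon as it contains both responses. By B, rounds are a.s. finite. Put
$$\pi_*=\min_{i,j}\pi_{ij},\qquad N=\lceil1/\pi_*\rceil,\qquad\zeta=\theta N^{1/2}.$$

A *kernel* is a complex function $F(x;w,\xi)$ of a real $x$, a finite response string $w$, and a real $\xi$, such that
$$\|F\|=\sup_x\sum_{w,\xi}|F(x;w,\xi)|<\infty .$$
Kernels form a Banach algebra under the product
$$FG(x;w,\xi)=\sum F(x;w_1,\xi_1)\,G(x+\xi_1;w_2,\xi_2),$$
where the sum is over $w_1w_2=w$ and $\xi_1+\xi_2=\xi$. Let $\tau_h$ put unit mass on the empty string and $\xi=h$. Let $K(x;w,\xi)$ be the probability that, from $L_1=\theta x$, the first $N$ rounds have responses $w$ and change the state by $\theta\xi$. Then $K^n$ describes $nN$ rounds.

Write
$$F^{[h]}=\tau_hF\tau_{-h},\qquad\text{so that}\qquad F^{[h]}(x;w,\xi)=F(x+h;w,\xi).$$
For powers of $K$ the last formula continues analytically to complex $h$, and the continuation respects products. Finally, let
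$$\phi_n(h)=\|K^n(\tau_h-1)\|.$$
This is the change in the joint distribution of the responses and the final state when the final state is displaced by $\theta h$. It is even and subadditive in $h$, and nonincreasing in $n$.

LEMMA 6. a. $\|(K^n)^{[z]}\|\le\exp(2n\zeta^2y^2)$ *if* $y=|\operatorname{Im}z|\le1/2$.

b. $\phi_n(d_{ij})\le C(n^{-1/2}+\zeta n^{1/2})$.

*Proof.* Let $S$ be the sum of $p(L_k)q(L_k)$ over a round, which we may suppose begins with $A_0$. The first and last trials contribute at most $1/2$. The running product of $(1-X_k)/q(L_k)$ over the trials after the first is a nonnegative martingale with mean 1. It is at least $\exp\sum p(L_k)$ as long as only $A_0$ occurs. The maximal inequality gives $P(S>1/2+s)\le e^{-s}$. Thus, from any state,
$$E[S]\le3/2,\qquad E[e^{S/2}]\le2e^{1/4}<e. \tag{9}$$

For real $L$ and $|t|\le1/2$, and for $r=p$ or $q$,
$$|r(L+it)|/r(L)=[1-2p(L)q(L)(1-\cos t)]^{-1/2}\le\exp[t^2p(L)q(L)].$$
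With $t=\theta y$, the continued kernel of one round therefore has norm at most $\sup_LE_L[e^{t^2S}]$. By (9) and Jensen's inequality this is at most $e^{2t^2}$, which proves a.

For b, draw in advance a list of independent outcomes for each response, and give the $k$-th $A_i$ response the $k$-th entry of list $i$. Let $Y_1$ and $Y_j$ count the entries $1$ and $j$ among the first $\bar n=nN$ entries of list $i$. Change one of these $Y_1$ entries, chosen uniformly, from 1 to $j$. This is possible except on an event of probability at most $e^{-n}$, where we make no change. Apart from that event, the altered list has density
$$\frac{Y_j/\pi_{ij}}{(Y_1+1)/\pi_{i1}}$$
with respect to the original distribution. The difference of the numerator and denominator has $L^2$ norm at most $3(\bar n/\pi_*)^{1/2}$. The reciprocal of the denominator has $L^2$ norm at most $2^{1/2}/\bar n$, as is seen from $(Y_1+1)^{-2}\le2/[(Y_1+1)(Y_1+2)]$. So the density is within $5n^{-1/2}$ of 1 in $L^1$.

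Now condition on the original and altered lists. After any common string of responses, the states they produce differ by $0$ or $\theta d_{ij}$. Since $p'(L+s)\le e^{|s|}p'(L)$, the relative entropy of the two distributions of the next response is at most $C\theta^2p(L_k)q(L_k)$. The proof of (9) is unaffected by the conditioning. Hence the relative entropy for $\bar n$ rounds is at most $Cn\zeta^2$, and by Pinsker's inequality the variation distance is at most $C\zeta n^{1/2}$.

Any response string of $\bar n$ rounds contains at least $\bar n$ responses $A_i$, so it uses the altered entry. The two final states then differ by exactly $\theta d_{ij}$. Combining the estimates proves b. Q.E.D.

A bounded kernel-valued function with analytic coordinates is analytic in norm, by Cauchy's formula. Let $\mathbf dF=F^{[h]}-F$, with $h$ real. If $\|F^{[z]}\|\le2$ for $|\operatorname{Im}z|\le y$, Cauchy's estimates give
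$$\|\mathbf d^iF\|\le2\,i!\,(|h|/y)^i. \tag{10}$$

The next lemma shows that partial concealment improves with repetition, provided that the kernel varies little with the initial state. Lemma 8 supplies a converse: concealment of $h$ keeps the kernel smooth on the scale $h$ for a very long time.

LEMMA 7. *If $\phi_T(h)\le1$, then for every integer $r\ge1$,*
$$\phi_{rT}(h)\le3r^{-1/2}+r^2\|(K^T)^{[h]}-K^T\|.$$

LEMMA 8. *For each integer $m\ge1$ there is $\epsilon_m>0$ with the following property. Suppose that $\epsilon\le\epsilon_m$, $0<y\le1/2$, $0<h\le\epsilon y$, $\phi_T(h)\le\epsilon$, and*
$$\|(K^n)^{[z]}\|\le2\quad\text{for }|\operatorname{Im}z|\le y,\ n\le mT.$$
*Then*
$$\|(K^n)^{[z]}\|\le2\quad\text{for }|\operatorname{Im}z|\le4^{-m-1}h,\ n\le\epsilon^{1-m}.$$

*Proof of Lemma 7.* Put $R=K^T$ and $\sigma=(1+\tau_h)/2$. For each $x$, the minimum of $R$ and $R\tau_{-h}$ has mass at least $1/2$. Scale it down to a kernel $R_1$ of mass exactly $1/2$. Then $R_1\le R$ and $R_1\tau_h\le R$, so
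$$R=R_0+R_1\sigma,$$
where $R_0\ge0$ also has mass $1/2$.

Let $R_{k,i}$ be the sum of all products of $k$ factors $R_0$ or $R_1$ in which $R_1$ occurs $i$ times. Its norm is $\binom ki2^{-k}$. If $G_k=\sum_iR_{k,i}\sigma^i$, then
$$G_{k+1}-G_kR=\sum_iR_{k,i}(R\sigma^i-\sigma^iR).$$
Since $\|R\sigma-\sigma R\|=\|\mathbf dR\|/2$, this has norm at most $k\|\mathbf dR\|/2$. Hence $\|R^r-G_r\|\le r^2\|\mathbf dR\|/4$.

The norm of $\sigma^i(\tau_h-1)$ is at most twice the largest of the binomial probabilities $\binom ij2^{-i}$, hence at most $2(i+1)^{-1/2}$. By the Schwarz inequality,
$$\|G_r(\tau_h-1)\|\le2\Big[\sum_i\binom ri2^{-r}(i+1)^{-1}\Big]^{1/2}\le2\Big(\frac2{r+1}\Big)^{1/2}\le3r^{-1/2}.$$
The lemma follows. Q.E.D.

*Proof of Lemma 8.* In this proof the constants depend only on $m$. Put $\Delta=\tau_h-1$, and define operators on kernels by $\mathbf lF=\Delta F$ and $\mathbf rF=F\Delta$. The operators $\mathbf l,\mathbf r,\mathbf d$ commute, have norm at most 2, and satisfy
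$$1+\mathbf l=(1+\mathbf d)(1+\mathbf r). \tag{11}$$

Let $R=K^T$. We first show that $\|R^j\Delta^j\|=O(\epsilon^j)$ for $j\le m$. This holds for $j=1$. Put $\mathbf e=\mathbf r-\mathbf l=-\mathbf d(1+\mathbf r)$. As $1+\mathbf r$ is an isometry, (10) gives $\|\mathbf e^iR\|=O(\epsilon^i)$. Substituting $\mathbf r=\mathbf l+\mathbf e$ shows that $\mathbf r^j-\mathbf l^{j-1}\mathbf r=\sum_{i=1}^jc_{ji}\mathbf l^{j-i}\mathbf e^i$ for certain integers $c_{ji}$. Therefore
$$R^j\Delta^j=(R^{j-1}\Delta^{j-1})(R\Delta)+\sum_{i=1}^jc_{ji}(R^{j-1}\Delta^{j-i})(\mathbf e^iR).$$
Since $\|R\|=1$, each term is $O(\epsilon^j)$ by induction. For $F=R^m$, this and (10) give
$$\|\mathbf r^mF\|+\|\mathbf d^mF\|=O(\epsilon^m). \tag{12}$$

The norms to be estimated depend only on $\operatorname{Im}z$, so we may take $z=sh$ with $|s|\le4^{-m-1}$. Define
$$\psi(t)=\sum_{j<2m}\binom sjt^j,\qquad B=\psi(\Delta).$$
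Since $|\binom sj|\le|s|$ for $j\ge1$, we have $\|B-1\|\le1/4$. Hence $B$ is invertible and $\|B\|\,\|B^{-1}\|\le5/3$.

By (11), $(1+\mathbf l)^s=(1+\mathbf d)^s(1+\mathbf r)^s$ as formal power series in $\mathbf d$ and $\mathbf r$. Thus $\psi(\mathbf l)-\psi(\mathbf d)\psi(\mathbf r)$ is a polynomial in $\mathbf d$ and $\mathbf r$, with bounded coefficients, all of whose terms have degree at least $2m$. Each term contains $\mathbf d^m$ or $\mathbf r^m$, so (12) yields
$$\|BF-(\psi(\mathbf d)F)B\|=O(\epsilon^m).$$

By Newton's formula, $\psi(\mathbf d)F$ is the value at $z$ of the polynomial that interpolates $t\mapsto F^{[t]}$ at $0,h,\dots,(2m-1)h$. Interpolation reproduces the Taylor polynomial of degree $2m-1$, and the Taylor remainder at these points and at $z$ is $O((h/y)^{2m})$. Hence $\|\psi(\mathbf d)F-F^{[z]}\|=O(\epsilon^{2m})$. It follows that
$$\|B^{-1}F^{[z]}B-F\|=O(\epsilon^m).$$
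As $\|F\|=1$, we conclude that
$$\|(F^k)^{[z]}\|\le\tfrac53(1+O(\epsilon^m))^k\le\tfrac53+O(\epsilon)\qquad\text{for }k\le\epsilon^{1-m}.$$

Finally, write $n=kmT+i$ with $0\le i<mT$. Cauchy's estimate gives $\|(K^i)^{[z]}\|\le1+O(\epsilon)$. The product of the two bounds is at most 2 when $\epsilon$ is small. Q.E.D.

## 6. LEARNING BY SMALL STEPS

In this section Lemmas 7 and 8 are applied alternately to smaller and smaller elements of $\Gamma$. Smallness of $\theta^2/\pi_*$ is needed only to start the induction.

THEOREM 2. *Suppose that R holds. There is a constant $C_*$, depending only on the $b_{ij}$, such that the following statements hold whenever $m_0>0>m_1$ and $\min_{i,j}\pi_{ij}\ge C_*\theta^2$.*

a. *All the distributions $\mathcal P_L$ are equivalent, and*
$$\|\mathcal P_L-\mathcal P_{L'}\|\le C\,(|L-L'|/\theta)^{1/12}.$$

b. *For any distribution of $L_1$, its conditional distribution given $X$ is a.s. equivalent to its unconditional distribution.*

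*Proof.* Let $\gamma_0>\gamma_1$ be the numbers $|d|,|d'|$, and let $\gamma_2>\gamma_3>\cdots$ be the successive remainders in Euclid's algorithm. They are positive, since $d'/d$ is irrational, and $\gamma_{l+2}<\gamma_l/2$.

For $l>k$, the pair $(\gamma_k,\gamma_{k+1})$ is obtained from $(\gamma_{l-1},\gamma_l)$ by a nonnegative integer matrix with determinant $\pm1$. Inverting it, we get integers $a,a'$ such that
$$\gamma_l=a\gamma_k+a'\gamma_{k+1},\qquad|a|,|a'|\le\gamma_k/\gamma_{l-1}. \tag{13}$$
Taking $k=0$ and using R, we see that
$$\ln\gamma_l/\ln\gamma_{l-1}\to1. \tag{14}$$

Let $m=144$ and $c_1=4^{-m-1}$. We claim that, if $\zeta$ is below a suitable constant, then for all large $l$,
$$\phi_n(\gamma_l)\le\gamma_l^{1/11}\quad\text{for }n\ge\gamma_l^{-6}, \tag{15}$$
$$\|(K^n)^{[z]}\|\le2\quad\text{for }|\operatorname{Im}z|\le c_1\gamma_l,\ n\le\gamma_l^{-13}. \tag{16}$$

By (13) and Lemma 6b, $\phi_n(\gamma_l)\le C(\gamma_l^2+\zeta\gamma_l^{-4})$ at $n=\lceil\gamma_l^{-6}\rceil$. Together with Lemma 6a, this gives an index $l_1$ such that, for each fixed $l\ge l_1$, both (15) and (16) hold when $\zeta$ is sufficiently small.

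For the inductive step write $\gamma=\gamma_l$. Let $j$ and $k$ be the first indices with $\gamma_j\le\gamma^{1/2}$ and $\gamma_k\le\gamma^{19/20}$. By (14), as $l\to\infty$,
$$\gamma_j=\gamma^{1/2+o(1)},\qquad\gamma_k=\gamma^{19/20+o(1)},\qquad\gamma_{k+1}=\gamma^{19/20+o(1)}.$$
In particular $l_1\le j\le k<k+1<l$ when $l$ is large. Assume (15) for $k$ and $k+1$, and (16) for $j$.

Put $T=\lceil\gamma_{k+1}^{-6}\rceil=\gamma^{-57/10+o(1)}$. By (13) and subadditivity,
$$\phi_T(\gamma)\le2(\gamma_k/\gamma)\,\gamma_k^{1/11}=\gamma^{2/55+o(1)}\le1 .$$
By (16) for $j$ and (10),
$$\|(K^n)^{[\gamma]}-K^n\|\le\gamma^{1/2+o(1)}\quad\text{for }n\le\gamma_j^{-13}=\gamma^{-13/2+o(1)}. \tag{17}$$
Lemma 7 with $r=\lceil\gamma^{-1/5}\rceil$ now gives $\phi_{rT}(\gamma)\le\gamma^{1/10+o(1)}$, where $rT=\gamma^{-59/10+o(1)}$. This proves (15) for $l$.

Next apply Lemma 8 with $h=\gamma$, $\epsilon=\gamma^{1/11}$, $y=c_1\gamma_j$, and $\lceil\gamma^{-6}\rceil$ in place of $T$. Its hypotheses follow from (15) for $l$ and (16) for $j$. Since $\epsilon^{1-m}=\gamma^{-13}$, its conclusion is (16) for $l$.

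The step is valid for all $l$ beyond an index $l_2$ that depends only on the $b_{ij}$. Since $\zeta^2\le2\theta^2/\pi_*\le2/C_*$, we can choose $C_*$ so that (15) and (16) hold for $l_1\le l\le l_2$. The claim follows.

For large $l$ and $n=\lceil\gamma_l^{-6}\rceil$, (15) and (17) give
$$\|\tau_{\gamma_l}K^n-K^n\|\le\|(K^n)^{[\gamma_l]}-K^n\|+\phi_n(\gamma_l)\le2\gamma_l^{1/11}.$$
The left side compares the joint distributions of the responses and the final state from initial states that differ by $\theta\gamma_l$. The strong Markov property therefore gives $\Omega(\gamma_l)\le2\gamma_l^{1/11}$.

If $\gamma_l\le h<\gamma_{l-1}$, successive division gives $h=\sum_{i\ge l}k_i\gamma_i$ with integers $0\le k_i<\gamma_{i-1}/\gamma_i=\gamma_i^{o(1)}$. By subadditivity and lower semicontinuity,
$$\Omega(h)\le2\sum_{i\ge l}k_i\gamma_i^{1/11}\le C\gamma_l^{1/12}\le Ch^{1/12}.$$
This is the bound in a for small $h$, and it extends to all $h$ because $\Omega\le2$. Since $\Gamma$ is dense, Lemma 1 shows that all the $\mathcal P_L$ are equivalent.

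Finally, let $L_1$ have distribution $\mu$. By Fubini's theorem the distribution of $(L_1,X)$ is equivalent to $\mu\times\mathcal P_0$, and b follows from Bayes' formula. Q.E.D.

For example (1), the two theorems locate the change of regime within constant factors of $\delta=\theta^2$. If $L_1$ has a density, its conditional distribution given all the responses is purely atomic when $\delta\le c_*\theta^2$, and again has a density when $\delta\ge C_*\theta^2$. We have not shown that there is a single critical value between these bounds, nor excluded an intermediate regime. Outcome effects that violate the arithmetic conditions also remain to be studied.
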